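# FLARE: Label Folding and the Optimal Degree of Low-Readout Additive Protocols for Secure Logistic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Coded frameworks for secure logistic regression, such as SCALR, replace the sigmoid by a polynomial, and the number of users they need is proportional to its degree. We determine the degree required for excess cross-entropy $\varepsilon\to0$, including the leading constant. The result concerns *additive* protocols, which access the data through adaptively chosen sums of per-sample polynomials and read polylogarithmically many bits. It holds for bounded, well-conditioned datasets whose optimal signed logits lie in $[-A,B]$. The optimal degree is $(1+o(1))\ln(1/\varepsilon)/(2\kappa(A,B))$ for an explicit function $\kappa$. If labels multiply only affine functions of the features, as in SCALR, then $\kappa(B,B)$ replaces $\kappa(A,B)$. For fixed $A$ and large $B$, this costs a factor $\Theta(\sqrt B)$. We present FLARE, a modification of SCALR that attains the optimum with perfect privacy and with online broadcast linear in the number of users. The converse covers mini-batching, sampling, and modular sketching over every prime field.**

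***Index Terms*— Privacy-preserving distributed learning, coded computing, recovery threshold, lower bounds.**

## I. Introduction

Lagrange coded computing [2] lets $N$ data-owners evaluate polynomials of a joint dataset while hiding it from any $T$ of them. Each user processes only a $1/K$ fraction of the data. SCALR [1] applies this to logistic regression, with online communication linear in $N$. It substitutes a degree-$r$ polynomial for the sigmoid, and it tolerates $S$ dropouts when

$$N-S\ge(2r+1)(K+T-1)+1. \tag{1}$$

In a given network, any increase in $r$ therefore costs privacy or parallelism. In [1], $r$ is chosen empirically. This leaves open how large it must be, and whether a different design could use a smaller one.

We show that the answer depends on how the labels are handled. SCALR encodes the features alone, and the labels enter only through the vector $\mathbf X^{\top}\mathbf y$. Its polynomial cannot distinguish a confident correct prediction from a confident error. It must be accurate for both, even if the optimal model makes no confident errors.

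To quantify the cost, suppose that the signed logits of the optimal model lie in $[-A,B]$, where $0<A\le B$. Define

$$\kappa(A,B)\triangleq\operatorname{arccosh}\frac{\sqrt{A^2+\pi^2}+\sqrt{B^2+\pi^2}}{A+B}. \tag{2}$$

Our contributions are the following. The first three assume bounded, well-conditioned features, with constants that depend on these bounds and on $A,B$.

- We propose FLARE (**F**olded-**LA**bel **RE**gression). Under condition (1), its excess loss is at most $e^{-(2\kappa(A,B)-o(1))r}$.
- We prove that any protocol reading $L$ bits of sums of degree-$k$ per-sample polynomials has worst-case excess loss at least $e^{-(2\kappa(A,B)+o(1))k}/L^2$. This holds for sufficiently many samples and $k^{O(1)}$-bit features. The polynomials may be adaptive and may differ between samples.
- We prove matching bounds with $\kappa(B,B)$ for protocols that treat labels as SCALR does. As $\varepsilon\to0$, FLARE thus lowers the recovery threshold by the factor $\kappa(A,B)/\kappa(B,B)$, which is $\Theta(\sqrt B)$ for fixed $A$.
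- For full-batch training, we show a separation at constant accuracy as well: degree $O(\sqrt B\log^{3/2}B)$ for fixed $A$, against $\Omega(B)$.

The converse does not cover queries that multiply different samples, or arbitrary local preprocessing of plaintext data. It is also uninformative for protocols that run an interactive sigmoid computation on every sample.

## II. Related Work

*Coded training.* COPML [3], SCALR [1], and PICO [4] execute the same polynomial gradient update with decreasing communication. Harmonic coding [5] minimizes the number of workers for linearly coded sums of a *given* degree, when $T=1$. We instead ask which degree the learning task requires. Interactive protocols such as [6] evaluate the sigmoid sample by sample, so their communication grows with the number of samples processed.

*Polynomial surrogates.* Multiplying features by labels is standard, and appears in encrypted training [7] and in PASS-GLM [8]. The latter is the closest earlier accuracy analysis. It uses Chebyshev approximation on a symmetric interval, where folding leaves the gradient unchanged. It proves exponential convergence in the degree, assuming an inequality outside that interval. Convergence of encrypted polynomial training is also studied in [9]. The quadratic advantage of polynomials near an endpoint is classical, and is used for margin learning in [10]. To our knowledge, the optimal exponents and the separation between the two uses of labels are new.

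*Lower bounds.* Moment matching gives lower bounds against nonadaptive statistical queries [11] and attacks on linear sketches [12]. Our queries are exact, adaptive, and modular, so they can read individual samples. We handle them by combining integer solutions of the Prouhet–Tarry–Escott problem, in the spirit of Hua [13], with an analytic continuation argument. The last step applies Bernstein's inequality to an acceptance probability, as in the polynomial method [14].

## III. System Model

The users jointly hold $m$ samples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{0,1\}$. Let $\mathbf z_i\triangleq(2y_i-1)\mathbf x_i$, and let $\mathbf X$ and $\mathbf Z$ have rows $\mathbf x_i$ and $\mathbf z_i$. The cross-entropy is

$$\mathcal F(\mathbf w)=\frac1m\sum_{i=1}^m\ell(\mathbf z_i\cdot\mathbf w),\qquad \ell(t)\triangleq\ln(1+e^{-t}).$$

We call $\mathbf z_i\cdot\mathbf w$ a *signed logit*. A dataset belongs to $\mathcal C(A,B,M)$ if:

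1. $\|\mathbf x_i\|\le M$ for all $i$, and $\mathbf X^\top\mathbf X/m\succeq \mathbf I/M$;
2. $\mathcal F$ has a minimizer $\mathbf w^*$ whose signed logits all lie in $[-A,B]$.

The *excess loss* of $\mathbf w$ is $\mathcal F(\mathbf w)-\mathcal F(\mathbf w^*)$. The parameters $A,B,M$ are public. A dataset is *$b$-bit* if its features lie in $2^{-b}\mathbb Z$. They are then represented in a prime field $\mathbb F_q$ by $\bar{\mathbf x}_i=2^b\mathbf x_i \bmod q$.

### A. Threat Model and Privacy

We adopt the setting of [1]. Up to $T\ge1$ honest-but-curious users collude, and up to $S$ users drop out during the online training rounds. Privacy is *perfect* if the coalition's view can be sampled exactly from its own data and the final model. This implies the mutual information condition of [1].

### B. Additive Protocols

*Definition 1:* An *additive protocol of degree $k$* accesses the dataset only through a sequence of values

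$$\sum_{i=1}^m f_i(\bar{\mathbf x}_i,y_i)\in\mathbb F_q, \tag{3}$$

where each $f_i$ is a polynomial of degree at most $k$ in $\bar{\mathbf x}_i$. The queries and the output may depend arbitrarily on earlier answers and on randomness. A protocol with at most $\Lambda$ queries has *readout* $L=\Lambda\log_2q$. It is *label-linear* if $f_i(\cdot,1)-f_i(\cdot,0)$ is always affine.

A secure implementation keeps the answers secret shared. Our converse holds even if they are revealed. Since $f_i$ may depend on $i$, the definition includes mini-batches, weighted sketches, and the extraction of single samples.

SCALR performs the update

$$\mathbf w^{(t+1)}=\mathbf w^{(t)}-\frac\eta m\mathbf X^\top\big(\hat g(\mathbf X\mathbf w^{(t)})-\mathbf y\big), \tag{4}$$

where $\deg\hat g=r$. It is therefore label-linear of degree $r+1$, and $J$ rounds have readout $(J+1)d\log_2q$.

### C. Main Problem

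With unlimited readout, degree one suffices to read the whole dataset. We therefore fix any constant $\sigma\ge8$ and require

$$L\le\big(b+\log m+\log(1/\varepsilon)\big)^\sigma. \tag{5}$$

Fix $d,A,B,M$. Let $k^*(\varepsilon)$ be the least degree such that, for all $m$ and $b$, some additive protocol satisfying (5) has excess loss at most $\varepsilon$. We require this with probability at least $2/3$ on every $b$-bit dataset in $\mathcal C(A,B,M)$. Define $k^*_{\rm lin}(\varepsilon)$ in the same way for label-linear protocols. Our goal is to determine both quantities.

## IV. The FLARE Framework

FLARE minimizes a polynomial loss fitted on an asymmetric interval. The iterates may leave this interval, so we make the polynomial convex on the whole real line.

Fix $0<\kappa'<\kappa(A,B)$ and put $\rho=e^{\kappa'}$. Choose $h>0$ with $\kappa(A+h,B+h)>\kappa'$. Let $\tau$ be the increasing affine map from $I=[-A-h,B+h]$ onto $[-1,1]$. Expand $\ell''=\sum_u a_u\mathsf T_u(\tau)$ in Chebyshev polynomials. The poles of $\ell''$ are the odd multiples of $\pi\mathrm i$, so Fact 1 in Appendix A gives $C_1\triangleq\sum_u|a_u|\rho^u<\infty$.

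With $j=\lfloor(r-1)/2\rfloor$, define $\hat\ell$ by $\hat\ell(0)=\ln2$, $\hat\ell'(0)=-1/2$, and

$$\hat\ell''=\sum_{u\le2j}a_u\mathsf T_u(\tau)+4C_1\rho^{-2j}\,\mathsf T_j(\tau)^2. \tag{6}$$

Then $\deg\hat\ell'\le r$. Write $\hat{\mathcal F}(\mathbf w)=\frac1m\sum_i\hat\ell(\mathbf z_i\cdot\mathbf w)$.

Training starts from $\mathbf w^{(0)}=\mathbf 0$ and has five stages. Stages 2–4 use the coding mechanism of [1]. As there, we assume that $K$ divides the local dataset sizes.

**Stage 1: Label Folding.** Each user replaces its samples by the vectors $\mathbf z_i$. The labels are not used again.

**Stage 2: Dataset Encoding.** Offline, each user distributes a Lagrange encoding, of degree $K+T-1$, of a uniform mask. Online, it broadcasts its folded data minus the mask. User $i$ then forms a Lagrange-coded shard $\widetilde{\mathbf Z}_i$.

**Stage 3: Model Encoding.** The users hold Shamir shares of $\mathbf w^{(t)}$. Offline, they prepare a uniform mask in both Shamir and Lagrange form. Online, they open the masked model, and user $i$ forms a Lagrange-coded model $\widetilde{\mathbf w}_i^{(t)}$.

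**Stage 4: Gradient Computing.** User $i$ broadcasts $\widetilde{\mathbf Z}_i^\top\hat\ell'(\widetilde{\mathbf Z}_i\widetilde{\mathbf w}^{(t)}_i)$ minus a uniform mask that it shared offline. The unmasked values lie on a polynomial of degree at most $(2r+1)(K+T-1)$. Under (1), interpolation gives Shamir shares of $\mathbf Z^\top\hat\ell'(\mathbf Z\mathbf w^{(t)})$.

**Stage 5: Update and Exact Truncation.** The users compute shares of

$$\mathbf w^{(t+1)}=\operatorname{round}\Big(\mathbf w^{(t)}-\frac\eta m\mathbf Z^\top\hat\ell'(\mathbf Z\mathbf w^{(t)})\Big), \tag{7}$$

with denominators cleared. Rounding uses standard bit decomposition [15]. Offline, the users prepare shares of a uniform field element and of its bits, together with multiplication triples [16]. Since $N\ge2T+1$, this is possible with perfect privacy by [17] and rejection sampling. Online, they open the masked value. They then evaluate a Boolean circuit of size $O(\log q)$ on shared bits, which removes the mask and drops the low bits.

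*Remark 1:* If we take $I=[-B-h,B+h]$, then (6) is even. With $\hat g=1+\hat\ell'$, we get $\mathbf Z^\top\hat\ell'(\mathbf Z\mathbf w)=\mathbf X^\top(\hat g(\mathbf X\mathbf w)-\mathbf y)$. This *symmetric version* is the label-linear update (4) with exact truncation.

## V. Theoretical Analysis

### A. Accuracy, Privacy, and Communication

*Theorem 1: (Achievability)* Fix $A,B,M$ and $0<\kappa'<\kappa(A,B)$. Let $r$ be sufficiently large and let (1) hold. Then FLARE can be run with

$$J=O(r^5),\qquad\log q=O\big(r(b+r)+\log m+\log N\big),$$

so that its excess loss is $O(e^{-2\kappa'r})$ on every $b$-bit dataset in $\mathcal C(A,B,M)$. It is perfectly private, and it broadcasts $O(md+NdJ\log q)$ field elements online. The symmetric version has the same guarantees for $0<\kappa'<\kappa(B,B)$. The constants depend only on $A,B,M,\kappa'$.

*Proof:* See Appendix B. □

### B. Converse

*Theorem 2: (Degree–readout lower bound)* There is an absolute constant $c_0$ with the following property. Fix $A,B,d$, a sufficiently large $M\ge M_0(A,B,d)$, and $\kappa''>\kappa(A,B)$. Let $k$ be sufficiently large, and let

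$$L\ge1,\qquad b\ge k^{c_0},\qquad m\ge L^2e^{2\kappa''k}.$$

Consider any additive protocol of degree $k$ and readout at most $L$, over any prime field. On some $b$-bit dataset in $\mathcal C(A,B,M)$, its output satisfies

$$\mathcal F(\mathbf w)-\mathcal F(\mathbf w^*)>\frac{e^{-2\kappa''k}}{L^2}$$

with probability greater than $1/3$. For label-linear protocols, this holds for every $\kappa''>\kappa(B,B)$, on the same class $\mathcal C(A,B,M)$.

*Proof:* See Appendix C. □

### C. Optimal Degree and Recovery Threshold

*Corollary 1:* For $M\ge M_0(A,B,d)$, as $\varepsilon\to0$,

$$k^*(\varepsilon)=(1+o(1))\frac{\ln(1/\varepsilon)}{2\kappa(A,B)},\qquad k^*_{\rm lin}(\varepsilon)=(1+o(1))\frac{\ln(1/\varepsilon)}{2\operatorname{arcsinh}(\pi/B)}.$$

*Proof:* Note that $\kappa(B,B)=\operatorname{arcsinh}(\pi/B)$. Apply Theorem 1 with $r=\ln(1/\varepsilon)/(2\kappa')+O(1)$ and $N=O(r)$. The readout is $O((b+r+\log m)^7)$, which satisfies (5) for small $\varepsilon$.

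Conversely, fix $\gamma\in(0,1)$. Take $k=\lfloor(1-\gamma)\ln(1/\varepsilon)/(2\kappa'')\rfloor$, $b=\lceil k^{c_0}\rceil$, and $m=\lceil1/\varepsilon\rceil$. By (5), $L^2e^{2\kappa''k}\le1/\varepsilon$ for small $\varepsilon$, so Theorem 2 excludes degree $k$. Finally, let $\gamma\to0$ and let $\kappa',\kappa''$ tend to their limits. □

By (1), FLARE needs $(1+o(1))(K+T-1)\ln(1/\varepsilon)/\kappa(A,B)$ surviving users. SCALR, with the best possible polynomial, needs more by the factor

$$\frac{\kappa(A,B)}{\kappa(B,B)}\sim\sqrt{\frac{2B}{A+\sqrt{A^2+\pi^2}}}\qquad(A\text{ fixed},\ B\to\infty).$$

Interpolating a degree-$k$ function of Lagrange-coded data takes $k(K+T-1)+1$ evaluations. FLARE's threshold is therefore within a factor $2+o(1)$ of optimal among additive protocols that satisfy (5) and decode in this way.

*Remark 2:* Full-batch SCALR can be simulated from $\mathbf X^\top\mathbf y$ and the $O(k^d)$ feature moments of order at most $k=r+1$. For fixed $d$, its lower bound therefore holds for any number of rounds and any field size.

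### D. Separation at Fixed Accuracy

The constants in Theorem 1 may be exponential in $B$. The next result has absolute constants and needs no conditioning assumption.

*Theorem 3: (Fixed accuracy)*

(a) Let $B\ge1$ and $0<\varepsilon\le1/2$, and suppose that $a\triangleq A+\ln(3B^2/\varepsilon)\le B$. There is a convex polynomial loss $\hat\ell$ of degree $O(\sqrt{aB}\ln(B/\varepsilon))$ with the following property. On any dataset, if $\mathbf w^\circ$ has signed logits in $[-A,B]$ and $\hat{\mathcal F}(\mathbf w)\le\hat{\mathcal F}(\mathbf w^\circ)$, then $\mathcal F(\mathbf w)\le\mathcal F(\mathbf w^\circ)+\varepsilon$.

(b) Let $k\ge1$ and $B\ge80k+5$. Consider any randomized rule that depends only on $\mathbf X^\top\mathbf y$ and the feature moments of order at most $k$. There is a dataset with one feature and an intercept on which its expected loss exceeds $0.23$. On that dataset, some model has signed logits in $[5,B]$ and loss below $0.01$.

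*Proof:* See Appendix D. □

The regime $A\ll B$ arises naturally. If the labels follow a logistic model with parameter $\mathbf w^\circ$, then $\Pr[\mathbf z_i\cdot\mathbf w^\circ<-A]\le e^{-A}$. Thus $A=\ln(100m)$ suffices in part (a) with probability $0.99$, however large $B$ is.

## VI. Numerical Illustration

Table I evaluates (2). Its entries are asymptotic constants, not experimental measurements.

**TABLE I. Reduction in the recovery threshold as $\varepsilon\to0$**

| Signed logits | Label-linear: $\kappa(B,B)$ | FLARE: $\kappa(A,B)$ | Reduction |
|---|---|---|---|
| $[-2,20]$ | 0.156 | 0.420 | $2.7\times$ |
| $[-5,100]$ | 0.0314 | 0.135 | $4.3\times$ |
| $[-2,100]$ | 0.0314 | 0.186 | $5.9\times$ |

## VII. Conclusion and Future Work

For additive protocols with polylogarithmic readout, we determined the asymptotically optimal degree for logistic regression on $\mathcal C(A,B,M)$. Sharing the labels separately costs a factor $\kappa(A,B)/\kappa(B,B)$, and folding them into the coded data removes this cost entirely. Two questions remain open. The first is whether $L^2$ in Theorem 2 can be replaced by $L$. The second is whether queries that multiply different samples can improve the exponent.

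## Appendix A: Classical Tools

For an interval $I$, let $E_\kappa(I)$ be the set of complex points whose distances to the endpoints of $I$ sum to at most $|I|\cosh\kappa$. The first odd multiples of $\pi\mathrm i$ to enter $E_\kappa([-A,B])$ are $\pm\pi\mathrm i$, at $\kappa=\kappa(A,B)$.

*Fact 1 [18]:* If $f$ is analytic and bounded by $H$ on $E_\kappa(I)$, then its Chebyshev coefficients on $I$ satisfy $|a_u|\le2He^{-\kappa u}$. The series converges to $f$ in the interior of $E_\kappa(I)$.

*Fact 2 [18]:* Let $\deg p\le n$ and $|p|\le H$ on $[-1,1]$. On this interval, $|p'(x)|\le nH/\sqrt{1-x^2}$ (Bernstein) and $|p'(x)|\le n^2H$ (Markov). For real $|x|\ge1$, $|p(x)|\le H|\mathsf T_n(x)|$.

*Fact 3 (weak form of Vinogradov's mean value theorem [19, Ch. VI]):* There is an absolute constant $c$ such that, for each $l\ge2$, some $s\le l^c$ has the following property. For every $Y\ge1$, the number of pairs of tuples in $\{1,\dots,Y\}^s$ with equal power sums of orders $1,\dots,l$ is at most $2^{l^c}Y^{2s-l(l+1)/2+1}$.

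Below, $c$ and $C$ denote positive constants that depend only on the fixed parameters of the statement being proved.

## Appendix B: Achievability

Put $\xi=e^{-\kappa'r}$. The argument applies to both choices of $I$.

**Convexity.** By (6), $|\hat\ell''-\ell''|\le5C_1\rho^{-2j}\le C\xi$ on $I$. For large $r$, this gives $\hat\ell''\ge c$ on $I$. Integrating, $|\hat\ell'-\ell'|$ and $|\hat\ell-\ell|$ are also at most $C\xi$ on $I$.

Outside $I$, write $|\tau|=(\zeta+\zeta^{-1})/2$ with $\zeta>1$. Then $\zeta^u/2\le|\mathsf T_u(\tau)|\le\zeta^u$, so the last term of (6) is at least $C_1(\zeta/\rho)^{2j}$. There are two cases.

- If $\zeta\le\rho$, the sum in (6) differs from $\ell''>0$ by at most $\sum_{u>2j}|a_u|\zeta^u\le C_1(\zeta/\rho)^{2j}$.
- If $\zeta>\rho$, the sum has modulus at most $C_1(\zeta/\rho)^{2j}$.

Hence $\hat\ell''\ge0$ on $\mathbb R$.

**The surrogate minimizer.** Within distance $h/M$ of $\mathbf w^*$, all signed logits lie in $I$. There $\nabla^2\hat{\mathcal F}\succeq c\mathbf I$, because $\mathbf Z^\top\mathbf Z=\mathbf X^\top\mathbf X$. Also $\|\nabla\hat{\mathcal F}(\mathbf w^*)\|\le C\xi$. The convex function $\hat{\mathcal F}$ therefore has a minimizer $\hat{\mathbf w}$ with $\|\hat{\mathbf w}-\mathbf w^*\|\le C\xi$ and $\hat{\mathcal F}(\hat{\mathbf w})\ge-1$.

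Let $G=\hat{\mathcal F}-\hat{\mathcal F}(\hat{\mathbf w})$. Convexity along rays gives

$$G(\mathbf w)\ge c\min\{\|\mathbf w-\hat{\mathbf w}\|^2,\|\mathbf w-\hat{\mathbf w}\|\}.$$

The set $\mathcal W=\{\hat{\mathcal F}\le1\}$ contains $\mathbf 0$, and $G\le2$ on it. Using also $G\le\|\nabla\hat{\mathcal F}\|\,\|\mathbf w-\hat{\mathbf w}\|$, we obtain on $\mathcal W$

$$\|\mathbf w\|\le C,\qquad \|\mathbf w-\hat{\mathbf w}\|^2\le CG(\mathbf w),\qquad\|\nabla\hat{\mathcal F}(\mathbf w)\|^2\ge cG(\mathbf w). \tag{8}$$

**Smoothness.** The polynomial $f(t)=\hat\ell(t)+t/2$ is convex, has minimum $\ln2$ at $0$, and is at most $C$ on $I$. For any real $t$, we thus have $0<f\le Cf(t)$ on the convex hull of $I\cup\{t\}$. By the last part of Fact 2, the bound persists, with a larger $C$, within distance $r^{-2}$ of this hull. Markov's inequality then gives

$$|f'|\le Cr^2f(t),\qquad|f''|\le Cr^4f(t)\qquad\text{on }[t-r^{-2},t+r^{-2}].$$

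For $\mathbf w\in\mathcal W$, the average of $f(\mathbf z_i\cdot\mathbf w)$ is at most $C$. Hence $\|\nabla\hat{\mathcal F}(\mathbf w)\|\le Cr^2$, and $\nabla^2\hat{\mathcal F}\preceq Cr^4\mathbf I$ within distance $1/(Mr^2)$ of $\mathbf w$.

**Convergence.** Choose $\eta=\Theta(r^{-4})$ with a sufficiently small constant, and with $\eta/m$ a power of two. Keep $O(r)$ fractional bits in the iterates and in the coefficients of $\hat\ell'$. The logits are bounded on $\mathcal W$, so this precision suffices for (7) to take the form

$$\mathbf w^+=\mathbf w-\eta\nabla\hat{\mathcal F}(\mathbf w)+\mathbf e,\qquad\|\mathbf e\|\le\eta\xi.$$

The step has length at most $1/(Mr^2)$, and the Hessian along it is at most $\mathbf I/\eta$. By (8),

$$G(\mathbf w^+)\le G(\mathbf w)-\frac\eta2\|\nabla\hat{\mathcal F}(\mathbf w)\|^2+\frac{\|\mathbf e\|^2}{2\eta}\le(1-c\eta)G(\mathbf w)+\frac{\eta\xi^2}2.$$

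By induction, $G(\mathbf w^{(t)})\le(1-c\eta)^tG(\mathbf 0)+C\xi^2$. In particular, $\hat{\mathcal F}(\mathbf w^{(t)})\le\ln2+C\xi^2\le1$, so the iterates stay in $\mathcal W$.

After $J=O(r^5)$ rounds, $G\le C\xi^2$, and so $\|\mathbf w^{(J)}-\mathbf w^*\|\le C\xi$. Since $\nabla^2\mathcal F\preceq M^2\mathbf I/4$, the excess loss is at most $C\xi^2$.

**Field size and communication.** Before rounding, each entry of (7) is bounded by $C$ and has denominator $2^{O(r(b+r)+\log m)}$. The stated field size therefore prevents wraparound and provides enough evaluation points. Stage 2 broadcasts $md$ elements. In each round, Stages 3–4 broadcast $O(Nd)$ elements and Stage 5 broadcasts $O(Nd\log q)$. Openings need only $T+1$ survivors, so (1) suffices.

**Privacy.** The offline view is independent of the data. It includes at most $T$ shares of each honest mask, so it is also independent of the mask values.

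Every online broadcast before the output is either a value plus a fresh uniform mask, or a sharing of such a sum. In the second case, the sharing polynomial of the mask is uniform given the coalition's shares. Thus, given the data and the earlier view, each broadcast is uniform subject to agreement with what the coalition already holds. It can be sampled without the honest data.

The users add a fresh sharing of zero before opening $\mathbf w^{(J)}$. This last opening is uniform subject to the coalition's shares and the value $\mathbf w^{(J)}$. □

## Appendix C: Converse

We first treat $d=1$. A *letter* is a pair $s=(x,y)$, with $z=(2y-1)x$. For a finitely supported signed measure $\nu$, write $\nu(f)=\sum_s\nu(s)f(s)$ and $\|\nu\|=\sum_s|\nu(s)|$. Let $[s]$ denote the unit mass at $s$. Define $\psi(z)=z/(1+e^z)$, so that

$$\mathcal F'(1)=-\frac1m\sum_i\psi(z_i).$$

Lemma 1 shows that a short integer relation among letters hides a perturbation of their distribution. Lemma 2 constructs a relation that is nevertheless visible to $\psi$.

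### A. Indistinguishability

*Lemma 1:* Let $\nu=\sum_{j=1}^n([s_j^+]-[s_j^-])$. Let $P$ be a finitely supported distribution with mass at least $p$ on each $s_j^\pm$. Suppose that a randomized test makes $\Lambda$ adaptive queries $\sum_if_i(s_i)\in\mathbb F_q$, where always $\nu(f_i)=0$ in $\mathbb F_q$. Suppose also that $q^\Lambda\le2^L$ with $L\ge1$.

Let $\phi(\delta)$ be its acceptance probability on $m$ independent samples from $P+\delta\nu$. Then, for every $m$,

$$|\phi(\delta)-\phi(-\delta)|\le\frac15\qquad\text{at}\quad\delta=\frac p{1000n^2L}.$$

*Proof:* Put $\delta_0=p/(4n^2)$. For real $|\delta|\le\delta_0$, the measure $P+\delta\nu$ is a distribution. The function $\phi$ is a polynomial, and we first bound it for *complex* $|\delta|\le\delta_0$.

Fix the randomness and an answer sequence $\mathbf v\in\mathbb F_q^\Lambda$. These determine all the queries, which we stack into vector-valued maps $\mathbf f_i$. By Fourier inversion, the probability of $\mathbf v$ is

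$$q^{-\Lambda}\sum_\chi\overline{\chi(\mathbf v)}\prod_{i=1}^m(P+\delta\nu)(\chi\circ\mathbf f_i), \tag{9}$$

where $\chi$ ranges over the additive characters of $\mathbb F_q^\Lambda$.

Consider one factor, and let $u=\chi\circ\mathbf f_i$. It has modulus one, and $\prod_ju(s_j^+)=\prod_ju(s_j^-)$. Let $D$ be the diameter of the set $\{u(s_j^\pm)\}$. Then

$$1-|P(u)|^2=\sum_sP(s)|u(s)-P(u)|^2\ge pD^2/2,$$

so $|P(u)|\le1-pD^2/4$.

Multiply $u$ by a constant so that $u(s_1^+)=1$. This preserves the product identity and $|\nu(u)|$. For unit complex numbers $u_1,\dots,u_n$ within distance $D$ of $1$,

$$\Big|\prod_ju_j-1-\sum_j(u_j-1)\Big|=\Big|\sum_j\Big(\prod_{l<j}u_l-1\Big)(u_j-1)\Big|\le\frac{n^2D^2}2.$$

Applying this to both products gives $|\nu(u)|\le n^2D^2$. Every factor in (9) therefore has modulus at most $1-pD^2/4+\delta_0n^2D^2=1$. Summing over accepting sequences and averaging over the randomness, we get $|\phi|\le2^L$ on the disc $|\delta|\le\delta_0$.

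Let $\tilde\phi$ be the Taylor polynomial of $\phi$ of degree $\lceil L\rceil+7\le9L$. Cauchy's estimates give $|\phi-\tilde\phi|\le1/128$ for $|\delta|\le\delta_0/2$. On the real segment $\phi$ is a probability, so $|\tilde\phi|\le129/128$ there. Bernstein's inequality gives $|\tilde\phi'|\le21L/\delta_0$ on $[-\delta_0/4,\delta_0/4]$. At $\delta=\delta_0/(250L)$, the difference is thus at most $1/64+42/250<1/5$. □

### B. A Short Integer Relation

*Lemma 2:* Fix $A,B$ and $\theta\in[1/2,1)$. For large $k$, there is $\nu=\sum_{j=1}^n([s_j^+]-[s_j^-])$ with $k<n\le k^{O(1)}$ whose letters are $k^{c_0}$-bit and satisfy $z\in[-\theta A,\theta B]$. It can be chosen with either of the following properties.

(i) It annihilates every polynomial in $(x,y)$ of degree at most $k$ in $x$, and $|\nu(\psi(z))|\ge ce^{-\kappa(\theta A,\theta B)k}$.

(ii) It annihilates $1,x,\dots,x^k,y,xy$, and $|\nu(\psi(z))|\ge ce^{-\kappa(\theta B,\theta B)k}$.

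*Proof:* Let $I=[-\theta A,\theta B]$ in case (i) and $I=[-\theta B,\theta B]$ in case (ii). Let $\kappa$ be the corresponding exponent. In Steps 2–3, $\mathrm{poly}(k)$ has an absolute exponent.

*Step 1: Real nodes.* Let $t(\zeta)$ be the image of $(\zeta+\zeta^{-1})/2$ under the increasing affine map from $[-1,1]$ onto $I$. On the unit circle, expand $\psi(t(\zeta))=\sum_{u\in\mathbb Z}c_u\zeta^u$, where $c_u=c_{-u}$ is real.

The nearest poles outside the circle are a conjugate pair $\zeta_0,\bar\zeta_0$ lying over $\pm\pi\mathrm i$. They are simple and nonreal, with $|\zeta_0|=e^\kappa$. Hence

$$c_u=\operatorname{Re}(\beta\zeta_0^{-u})+o(e^{-\kappa u})\qquad\text{for some }\beta\ne0.$$

Since $\zeta_0$ is nonreal, some $u\in\{k+1,k+2\}$ has $|c_u|\ge ce^{-\kappa k}$. Set

$$\nu_0=\sum_{j=1}^{2u}(-1)^j\big[t(e^{\pi\mathrm ij/u})\big].$$

This alternating sum retains only the Laurent coefficients whose index is an odd multiple of $u$. It therefore annihilates all polynomials of degree at most $k$. Moreover, $\nu_0(\psi)=4u(c_u+c_{3u}+\cdots)$ has modulus at least $ce^{-\kappa k}$.

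*Step 2: Correctors.* The nodes of $\nu_0$ must be moved to a grid while keeping the moments exactly zero. Write $\mu_j(\omega)=\omega(x^j)$. We claim that for each $0\le l<k$ there is an integer-valued measure $\omega_l$ such that:

- $\mu_j(\omega_l)=0$ for $j<l$, and $D_l\triangleq\mu_l(\omega_l)\ne0$;
- $\|\omega_l\|\le\mathrm{poly}(k)$, and its support consists of integers in $[0,2^{\mathrm{poly}(k)}]$.

Take $\omega_0=[0]$ and $\omega_1=[1]-[0]$. For $l\ge2$, Fact 3 and the Cauchy–Schwarz inequality show that the first $l$ power sums take at least $2^{-l^c}Y^{l(l+1)/2-1}$ values on $\{1,\dots,Y\}^s$. The first $l-1$ power sums take at most $s^{l-1}Y^{l(l-1)/2}$ values. For $Y>2^{l^c}s$, two tuples therefore agree in the first $l-1$ power sums and differ in the $l$th. The difference of their counting measures is $\omega_l$.

For integers $v,t$, let $\omega_l^{v,t}$ be the image of $\omega_l$ under $x\mapsto vx+t$, minus its image under $x\mapsto vx$. By the binomial theorem, its moments of order at most $l$ vanish, and

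$$\mu_{l+1}(\omega_l^{v,t})=(l+1)D_lv^lt.$$

All its moments are divisible by $t$. Put $Q_l=\prod_{j=l}^{k-1}(j+1)|D_j|\le2^{\mathrm{poly}(k)}$, with $Q_k=1$.

*Step 3: Exact rounding.* Let $H=2^b\max(B,1)$, where $b$ is chosen below. Multiply the nodes of $\nu_0$ by $2^b$ and round them toward zero to multiples of $Q_0$. Call the result $\lambda_0$. We construct $\lambda_1,\dots,\lambda_k$ such that

$$\mu_j(\lambda_l)=0\ \ (j\le l),\qquad Q_l\mid\mu_j(\lambda_l)\ \text{ and }\ |\mu_j(\lambda_l)|\le R_l^{\,j}\ \ (l<j\le k).$$

For $l=0$, the rounding error gives $|\mu_j(\lambda_0)|\le2(k+2)jQ_0H^{j-1}$. We may thus take $R_0=2k(k+2)Q_0H^{1-1/k}$.

Given $\lambda_l$, write $\mu_{l+1}(\lambda_l)=(l+1)D_lQ_{l+1}e$, where $e$ is an integer with $|e|\le R_l^{l+1}$. With $U=\lceil\log_2R_l\rceil$, expand

$$e=\sum_{i=0}^Ue_i2^{li},\qquad |e_i|<2^l\ \ (i<U),\qquad|e_U|\le R_l.$$

Define

$$\lambda_{l+1}=\lambda_l-\sum_{i=0}^U\omega_l^{\,2^i,\;Q_{l+1}e_i}.$$

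This cancels the moment of order $l+1$, preserves the lower ones, and leaves the higher ones divisible by $Q_{l+1}$. It adds at most $2(U+1)\|\omega_l\|$ points, each of modulus at most $2^{\mathrm{poly}(k)}R_l$. As long as $\log_2R_l\le2^k$, we may take $R_{l+1}=2^{\mathrm{poly}(k)}R_l$, with a factor independent of $b$.

All radii and added points are then bounded by $2^{k^{c_1}}H^{1-1/k}$, for an absolute integer $c_1\ge2$. Choose $c_0=c_1+2$ and $b=k^{c_0}$. For large $k$, the condition $\log_2R_l\le2^k$ holds throughout, and $\mathrm{poly}(k)$ points are added in total.

Now divide the support of $\lambda_k$ by $2^b$. Each original node has moved by at most $2^{-k^2}$, and each added point lies within $2^{-k^2}$ of zero. The resulting measure $\nu_1$ is supported on $I\cap2^{-b}\mathbb Z$ and annihilates all polynomials of degree at most $k$. Since $\psi$ is Lipschitz and $\psi(0)=0$, we have $\nu_1(\psi)=\nu_0(\psi)+o(e^{-\kappa k})$.

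*Step 4: Labels.* In case (i), give every point the label $1$.

In case (ii), give $x$ the label $1$ if $x\ge0$ and the label $0$ otherwise, so that $z=|x|$. The moment of $xy$ lies in $2^{-b}\mathbb Z$ and has modulus at most $B\|\nu_1\|$. Write it as a sum of $O(\|\nu_1\|)$ grid numbers $x$ with $|x|\le A/2$, and subtract $[(x,1)]-[(x,0)]$ for each of them. Then cancel the moment of $y$ using such pairs at $x=0$.

The $x$-marginal is still $\nu_1$. Finally, $\psi(z)=\psi(x)-x+xy$, so $\nu(\psi(z))=\nu_1(\psi)$. □

### C. Proof of Theorem 2

Use case (i) of Lemma 2 for general protocols and case (ii) for label-linear ones. Choose $\theta$ so close to $1$ that the exponent $\kappa$ in that lemma is below $\kappa''$. The moment identities hold over the integers after scaling by $2^b$. Hence $\nu(f_i)=0$ in $\mathbb F_q$ for every permitted query and every prime $q$.

**The hard distributions.** Let $P_0$ be uniform on the list of $2n$ letters. Fix a power of two $a\le A/2$, and call $(a,1)$ and $(-a,1)$ the *anchors*. Since $\psi(-a)<0<\psi(a)$ and $|P_0(\psi)|\le B$, there are weights $\alpha_\pm\in[1,C(A,B)]$ such that the distribution

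$$P\propto P_0+\alpha_+[(a,1)]+\alpha_-[(-a,1)]$$

satisfies $P(\psi)=0$. Lemma 1 applies with $p=c/n$.

Take $\delta$ from that lemma, and put $\Delta=\delta|\nu(\psi)|$. Then

$$\frac{e^{-\kappa k}}{k^{C}L}\le\Delta\le\frac C{k^2}.$$

Draw the dataset from $P+\delta\nu$ or from $P-\delta\nu$. The respective means of $\mathcal F'(1)$ are $-\delta\nu(\psi)$ and $\delta\nu(\psi)$. The hypothesis on $m$ makes $m\Delta^2$ tend to infinity with $k$. By Chebyshev's inequality, the following both hold with probability at least $0.99$:

- $\mathcal F'(1)$ is within $\Delta/2$ of its mean;
- the anchors form at least a fraction $c(A,B)$ of the samples.

On this event, $\mathcal F''\ge c$ on $[0,2]$, so $|w^*-1|\le C\Delta$. For large $k$ we have $0<w^*<1/\theta$. The dataset then lies in $\mathcal C(A,B,M)$ for all $M\ge M_0(A,B,1)$.

**Reduction to testing.** Since $\mathcal F''\le B^2/4$, the same event gives

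$$\mathcal F(1)-\mathcal F(w^*)\ge\frac{2\mathcal F'(1)^2}{B^2}\ge\frac{\Delta^2}{2B^2}.$$

By convexity, any $w$ with smaller excess loss lies on the same side of $1$ as $w^*$. That side identifies the sign in $P\pm\delta\nu$.

Suppose that a protocol had excess loss below $\Delta^2/(2B^2)$ with probability at least $2/3$ on every dataset in the class. It would distinguish the two distributions with advantage at least $2(0.99)(2/3)-1=0.32$, contradicting Lemma 1. For large $k$, $\Delta^2/(2B^2)>2e^{-2\kappa''k}/L^2$. This proves the case $d=1$, with a factor two to spare.

**Higher dimensions.** Place $\lceil m/2\rceil$ random samples as above on the first coordinate axis. Fill the other rows with equally many copies of $(\mathbf e_j,0)$ and $(\mathbf e_j,1)$ for $2\le j\le d$, together with fewer than $2d$ zero rows. These rows add known constants to the answers. The loss separates over coordinates, and the optimal coordinates $2,\dots,d$ are zero. The excess loss is at least half the one-dimensional excess, and the conditioning requirement holds for $M\ge M_0(A,B,d)$. □

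## Appendix D: Fixed Accuracy

**Part (a).** Let $I=[-a,B]$, with half-length $H\le B$, and let $\kappa=1/(5\sqrt{aB})$. Note that $a\ge1$. The points of $E_\kappa(I)$ are

$$t=-a+H\big(1-\cosh(u+\mathrm i\varphi)\big),\qquad0\le u\le\kappa.$$

If $\operatorname{Re}t\le1$, then $H(1-\cos\varphi)\le a+1+H\kappa^2\le3a$. It follows that

$$|\operatorname{Im}t|=H\sinh u\,|\sin\varphi|\le2\kappa\sqrt{6aH}\le1.$$

Thus every point of $E_\kappa(I)$ has $\operatorname{Re}t>1$ or $|\operatorname{Im}t|\le1$. The function $1/(2\cosh(t/2))$, whose square is $\ell''$, is therefore analytic and bounded by $1$ there.

Put $\xi=\varepsilon/(3B^2)$. By Fact 1, a polynomial $p$ of degree $O(\sqrt{aB}\ln(B/\varepsilon))$ approximates this function within $\xi$ on $I$. Define $\hat\ell''=p^2+3\xi$, with $\hat\ell$ and $\hat\ell'$ matching $\ell$ and $\ell'$ at zero. Then $\hat\ell$ is convex, and $\xi\le\hat\ell''-\ell''\le5\xi$ on $I$. Hence $0\le\hat\ell-\ell\le\varepsilon$ on $I$.

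Since $e^{-B}\le e^{-a}\le\xi$, we also have $\hat\ell'(B)\ge0$ and $\hat\ell'(-a)\le-1$. As $-1<\ell'<0$, the inequality $\hat\ell\ge\ell$ extends to all of $\mathbb R$. Therefore

$$\mathcal F(\mathbf w)\le\hat{\mathcal F}(\mathbf w)\le\hat{\mathcal F}(\mathbf w^\circ)\le\mathcal F(\mathbf w^\circ)+\varepsilon.$$

**Part (b).** Let $B'=B-5\ge80k$. Suppose that an odd polynomial $p$ of degree at most $k$ satisfied $|p-1|\le1/2$ on $[10,B']$. Let $H$ be its maximum modulus on $[-B',B']$. Bernstein's inequality and $p(0)=0$ give $|p|\le20kH/B'\le H/4$ on $[-10,10]$. Hence $H\le3/2$ and $p(10)\le3/8$, a contradiction.

By compactness, the same approximation is already impossible on a finite set of dyadic points in $[10,B']$. Linear programming duality then gives a rational measure $\nu$ on that set with $\|\nu\|=1$ and $v\triangleq\nu(1)>1/2$, which annihilates the odd polynomials of degree at most $k$.

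Form a dataset $\mathcal D_+$ with multiplicities proportional to:

- $\nu(x)$ for the letter $(x,1)$, when $\nu(x)>0$;
- $|\nu(x)|$ for the letter $(-x,0)$, when $\nu(x)<0$;
- $v$ for the letter $(0,0)$.

Let $\mathcal D_-$ be its image under $(x,y)\mapsto(-x,1-y)$, and append an intercept to both datasets. Their even feature moments agree, and their odd moments up to order $k$ vanish. In each, half the labels equal $1$. The sums $\sum_iy_ix_i$ agree because $\nu$ annihilates $x$. The rule therefore has the same output distribution on both datasets.

The point $x=0$ carries a fraction $v/(1+v)>1/3$ of each dataset, with opposite labels. Since $\ell(t)+\ell(-t)\ge2\ln2$, the expected loss on one of them is at least $(\ln2)/3>0.23$. On the other hand, the models $(1,-5)$ on $\mathcal D_+$ and $(1,5)$ on $\mathcal D_-$ have signed logits in $[5,B]$. Their loss is at most $e^{-5}<0.01$. □
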